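\documentclass[12pt,leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\section}[runin]{\bfseries}{\thesection.}{0.04in}{}[.]
\titleformat{\subsection}[runin]{\slshape}{\thesubsection.}{0.04in}{}[.]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{theo}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SPH}{\mathrm{SPH}}
\newcommand{\JS}{\eta^{\mathrm{JS}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\title{\Large\bf The estimable moments of the first principal component}
\author{Claude}
\date{Autonomous unpublished manuscript}

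\begin{document}
\maketitle

\begin{abstract}
James-Stein shrinkage of the first principal component works because two
observations of a high dimensional vector reveal the mean and the variance of
the entries of its leading population eigenvector. We ask how many moments of
these entries $n$ observations reveal when every coordinate has its own unknown
noise law. For repeated measurements of a mean the answer is $n$. For a
principal component with continuously distributed scores, we prove that it is
exactly $\lfloor e\cdot n!\rfloor-1$. Thus two observations give four moments,
three give fifteen and four give sixty-four. It follows that the histogram of
the entries has a minimax error of order $1/n!$. We also extend the James-Stein
estimator from affine to polynomial shrinkage, and find the exact degree up to
which the best polynomial rule can be learned.
\end{abstract}

\section{Introduction}\label{sec:intro}
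A long vector may be impossible to estimate consistently while the mean and the
variance of its entries are easy to estimate. This is one way to understand the
estimator of James \& Stein (1961). Given a noisy version $\eta$ of an unknown
$\theta\in\R^p$, one would like to regress the entries of $\theta$ on those of
$\eta$ (Stigler 1990). Writing $m(\cdot)$ for the average entry of a vector,
the fitted line is approximately
\begin{equation}\label{js}
 \JS=m(\eta)+c\,(\eta-m(\eta)),
\end{equation}
and its slope $c$ is the ratio of the variances of the entries of $\theta$ and
of $\eta$. Two moments of $\theta$ are all that the method needs.

Shkolnik (2021) carried this argument over to principal components, recasting a
correction due to Goldberg, Papanicolaou \& Shkolnik (2022). Let $Y$ be a
$p\times n$ data matrix from a model with one spike, let $(\lambda,h)$ be the
leading eigenpair of $S=YY^\top/n$, and put $\eta=\sqrt\lambda\,h$. As
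$p\uparrow\infty$ with $n$ fixed, $\eta$ is a noisy version of a multiple
$\theta$ of the population eigenvector. It is improved by (\ref{js}) with
\begin{equation}\label{c}
 c=1-\frac{(\operatorname{tr}S-\lambda)/((n-1)p)}{m(\eta^2)-m(\eta)^2}.
\end{equation}
Two features of that result prompt our question. It holds already for $n=2$,
and it assumes no particular form for the law of the noise. With so little to
go on, what else can be learned about the entries of $\theta$? Their fourth
moment, for instance, measures how localized the eigenvector is, and higher
moments would allow us to fit a curve in place of the line (\ref{js}).

The natural guess is that $n$ observations determine $n$ moments. A sample of
size $n$ from an unknown law admits an unbiased estimator of the $d$th power of
the mean exactly when $d\le n$ (Halmos 1946). The same count governs the
recovery of a population of binomial parameters (Tian, Kong \& Valiant 2017)
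and appears in the estimation of a covariance spectrum (Kong \& Valiant 2017).

In this paper we show that the correct count for the first principal component
is $\lfloor e\cdot n!\rfloor-1$. We also determine the largest degree $r$ for
which the best polynomial shrinkage rule can be learned. It is $3$ for $n=2$
and $n!+2n-2$ for $n\ge3$.
\begin{center}
\begin{tabular}{lrrrr}
\hline
Observations & 2 & 3 & 4 & 5\\
Estimable moments & 4 & 15 & 64 & 325\\
Largest degree of shrinkage & 3 & 10 & 30 & 128\\
\hline
\end{tabular}
\end{center}
Both limits are attained by the following procedure, in which $Y_i\in\R^n$ is
the $i$th row of $Y$ and $\alpha$ ranges over multi-indices with
$|\alpha|\le r$.
\begin{quote}
\textbf{Step 1.} Put $\hat x=Y^\top h/\sqrt\lambda$. By solving linear
equations, find polynomials $u_d$ and $u_\alpha$ on $\R^n$ such that
\[
 \E\,u_d(t\hat x+\epsilon)=t^d,\qquad
 \E\,u_\alpha(t\hat x+\epsilon)=t\,\E\,(t\hat x+\epsilon)^\alpha
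\]
for all $t\in\R$ and all $\epsilon$ with centered i.i.d.\ entries, $\hat x$
being held fixed.

\textbf{Step 2.} Estimate $m(\theta^d)$ by $\sum_iu_d(Y_i)/p$. With $P$ the
matrix whose $(i,\alpha)$ entry is $Y_i^\alpha$, estimate $\theta$ by
\[
 \eta^{(r)}=P(P^\top P)^{+}\Big(\sum\nolimits_iu_\alpha(Y_i)\Big)_\alpha .
\]
\end{quote}
The vector $\eta^{(1)}$ agrees with $\JS$ in the limit. The substance of the
paper is to decide when Step 1 has a solution, and to show that no other method
succeeds when it has none.

The factorial comes from a lack of symmetry. Each row of $Y$ is a regression on
one common vector of $n$ factor scores, which $\hat x$ recovers. The noise in a
row is exchangeable, but the realized scores are all different. So each of
their $n!$ arrangements constrains the ways in which noise can imitate signal.
The centering of the noise adds a constraint for each arrangement of a proper
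subset of the scores, and there are
$\sum_{j=0}^nn!/j!=\lfloor e\cdot n!\rfloor$ arrangements in all.

Later work on eigenvector shrinkage has enlarged the shrinkage target and the
number of spikes while keeping the correction linear (Gurdogan \& Kercheval
2022, Goldberg \& Kercheval 2023, Seong, Hong \& Jung 2026). Gurdogan \&
Shkolnik (2026) and Bernstein et al.\ (2026) separate estimable from
non-estimable quantities at fixed $n$. Their quantities are inner products, and
their obstruction is a rotation that requires at least two spikes. Zhong, Su \&
Fan (2022) estimate the whole law of the entries, in a regime where $n$ grows
with $p$ and the error in $h$ becomes Gaussian. At fixed $n$, deconvolution can
identify that law when the noise is independent of the loadings across
coordinates (Kotlarski 1967; see Arellano \& Bonhomme 2012 for regressions).
Botosaru \& Powell (2026) identify moments of random coefficients from
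regressors that vary across units. Neither device is available here, since the
noise law may depend on the loading and all rows share one
regressor.\footnote{The closest noise model is that of Ignatiadis, Saha, Sun \&
Muralidharan (2023), who treat repeated measurements. They learn arbitrary
functions of $n-1$ measurements by regressing the remaining one on them. Our
rules contain monomials in all $n$ observations, and neither class of rules
includes the other.}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the
main theorems, along with an extension of Halmos's theorem to regression that
explains them. Section~\ref{sec:proofs} gives the proofs, and
Appendix~\ref{app} collects the routine ones. Powers of a vector in $\R^p$ are
taken entrywise, $A^+$ is the Moore-Penrose inverse of $A$, and $W_1$ is the
Wasserstein distance of order one. As in Shkolnik (2021),
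$\MSE(u\,|\,v)=|u-v|^2/p$, and $\SPH(u\,|\,v)$ is the squared sine of the angle
between $u,v\in\R^p$.

\section{A spiked model with unspecified noise}\label{sec:model}
We observe a vector in $\R^p$ with entries $\beta_i\psi+\epsilon_i$, where
$\psi$ is a random score and $\epsilon_i$ has law $F_i$. A \emph{model} is a
deterministic sequence $(\beta_i,F_i)_{i\ge1}$ with the following properties.

\begin{assumption}\label{asm:model}
\textup{(i)} The $\beta_i$ are bounded, $m(\beta)\to\mu>0$ and
$m(\beta^2)\to\mu^2+\sigma^2$ with $\sigma>0$.
\textup{(ii)} The $F_i$ have mean zero and uniformly bounded densities, and
$\sup_i\int|v|^kF_i(dv)<\infty$ for each $k$.
\textup{(iii)} The average variance of $F_1,\dots,F_p$ tends to $\delta^2>0$.
\end{assumption}

\begin{assumption}\label{asm:data}
The variables $\psi,\epsilon_1,\epsilon_2,\dots$ are independent. The law of
$\psi$ has mean zero, variance one and no atoms. The columns of $Y$ are $n$
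independent observations, with $n\ge2$ fixed.
\end{assumption}

These assumptions are in force throughout, with any one fixed law for $\psi$.
They ask for more independence and more moments than Shkolnik (2021), because
we need laws of large numbers for polynomials of high degree. They do not
relate the laws $F_i$ to each other or to $\beta$. The condition $\mu>0$ serves
to fix the sign of $\beta$, and we orient $h$ by $m(h)\ge0$.

Let $X\in\R^n$ hold the $n$ scores, and define
\[
 \chi_n=|X|/\sqrt n,\qquad x=X/\chi_n,\qquad \theta=\chi_n\beta,\qquad
 z=\sqrt p\,\beta/|\beta| .
\]
Given $X$, the rows are independent, and $Y_i-\theta_ix$ has i.i.d.\ entries
with law $F_i$. The vector $z$ is the first principal component, scaled to have
$m(z^2)=1$.\footnote{The covariance matrix is $\beta\beta^\top$ plus a bounded
diagonal matrix. By the Davis-Kahan theorem (Section~\ref{sec:proofs}), its
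leading unit eigenvector $b$, suitably signed, has
$|\sqrt p\,b-z|=O(p^{-1/2})$.} We write $G_p$ for the empirical law, or
histogram, of the entries of $z$.

We call a target $\tau_p$ \emph{estimable} if some statistics $\hat\tau_p(Y)$
satisfy $\hat\tau_p-\tau_p\to0$ in probability in every model. All of our
negative results remain true when the statistics may also depend on $X$. The
next proposition, whose statement about $\hat x$ goes back in substance to
Connor \& Korajczyk (1986), shows why knowing $X$ helps little.

\begin{proposition}\label{prop:lln}
For each polynomial $u$ on $\R\times\R^n$, both
\[
 \frac1p\sum_{i=1}^p\big(u(\theta_i,Y_i)-\E(u(\theta_i,Y_i)\,|\,X)\big)
 \qquad\text{and}\qquad \hat x-x
\]
tend to zero almost surely and are $O_P(p^{-1/2})$. For each $r$, almost surely
the eigenvalues of $P^\top P/p$ are eventually bounded away from zero and
infinity.
\end{proposition}

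\section{Moments and shrinkage beyond the second order}\label{sec:main}
Our results involve two integers,
\begin{equation}\label{ND}
 N=\lfloor e\cdot n!\rfloor,\qquad
 D=\begin{cases}5,&n=2,\\ n!+2n,&n\ge3.\end{cases}
\end{equation}

\subsection{The estimators and their limits}\label{sec:est}
Consider a single row $y=tx+\epsilon\in\R^n$, where the entries of $\epsilon$
are i.i.d.\ with moments $\kappa_0=1$, $\kappa_1=0$, $\kappa_2,\kappa_3,\dots$.
Regard $t,\kappa_2,\kappa_3,\dots$ as indeterminates, and let $\cM_d$ be the
span of the monomials $t^a\kappa_{j_1}\cdots\kappa_{j_n}$ with
$a+j_1+\dots+j_n=d$. The formula
\[
 T_xu=\E\,u(tx+\epsilon)
\]
defines a linear map from the homogeneous polynomials of degree $d$ on $\R^n$
to $\cM_d$. In the monomial bases, its matrix is polynomial in $x$. To be
definite, in Step 1 we take
\begin{equation}\label{u}
 u_d=T_{\hat x}^+(t^d),\qquad u_\alpha=T_{\hat x}^+(t\,T_{\hat x}y^\alpha).
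\end{equation}
Since $m(z^d)=m(\theta^d)/m(\theta^2)^{d/2}$, Step 2 also yields estimates of
the moments of $z$.

\begin{theorem}\label{thm:mom}
Let $\varphi:\R\to\R$ be continuous. Then $\sum_{i=1}^p\varphi(z_i)/p$ is
estimable if and only if $\varphi$ is a polynomial of degree less than $N$.
For $d<N$, the error of the estimate of $m(z^d)$ from Step 2 tends to zero
almost surely and is $O_P(p^{-1/2})$.
\end{theorem}

For example, when $n=2$ the statistics
\begin{equation}\label{two}
 \frac{y_1^2y_2/x_2-y_1y_2^2/x_1}{x_1^2-x_2^2},\qquad
 \frac{2(x_1-x_2)(y_1^3y_2/x_2+y_1y_2^3/x_1)-y_1^4+y_2^4}
      {(x_1+x_2)(x_1-x_2)^3}
\end{equation}
have means $t^3$ and $t^4$ whatever the noise law. So two observations give the
skewness and kurtosis of the eigenvector's entries. Its fifth moment requires
a third observation, and its mean absolute entry is not estimable for any $n$.
Still, the histogram can be located very accurately.

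\begin{theorem}\label{thm:hist}
For $B\ge2$,
\[
 \frac1{24(N+1)}\ \le\ \inf_{\hat G}\ \sup\ \limsup_{p\uparrow\infty}\,
 \E\,W_1(\hat G_p,G_p)\ \le\ \frac{\pi B}N .
\]
The infimum is over all sequences of estimators, and the supremum is over all
models with $\limsup_p\max_{i\le p}|z_i|\le B$.
\end{theorem}

We turn to shrinkage. Let $\theta^{(r)}$ be the orthogonal projection of
$\theta$ on the column space of $P$. Among all vectors $(u(Y_i))_{i\le p}$ with
$u$ a polynomial of degree at most $r$, this oracle minimizes both
$\MSE(\cdot\,|\,\theta)$ and $\SPH(\cdot\,|\,\theta)$.

\begin{theorem}\label{thm:js}
There is an estimator $\tilde\eta$ with
$\MSE(\tilde\eta\,|\,\theta^{(r)})\to0$ in probability in every model if and
only if $r\le D-2$. For these $r$, $\MSE(\eta^{(r)}\,|\,\theta^{(r)})$ tends to
zero almost surely and is $O_P(1/p)$. Moreover, almost surely,
\[
 \MSE(\eta^{(r)}\,|\,\theta)-\MSE(\theta^{(r)}\,|\,\theta)\to0,\qquad
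 \SPH(\eta^{(r)}\,|\,\theta)-\SPH(\theta^{(r)}\,|\,\theta)\to0 .
\]
\end{theorem}

\begin{remark}\label{rem:js}
We have $\MSE(\JS\,|\,\theta^{(1)})\to0$ almost surely. Hence for every
$n\ge2$ the cubic rule $\eta^{(3)}$ is asymptotically at least as good as $\JS$
in both metrics. It is strictly better if, for example, $F_i$ is normal with
variance $v_i$, and the empirical law of $(\beta_i,v_i)$ tends to a product law
under which $v$ is not constant.
\end{remark}

The negative part of Theorem~\ref{thm:js} concerns the recovery of the oracle.
It does not exclude a nonpolynomial rule whose error is below that of
$\theta^{(r)}$. Note also that the constants in the rates depend on the degree
and on $x$. As (\ref{two}) shows, they can be large when two scores nearly
coincide.

\subsection{The algebra of unbiased estimation}\label{sec:alg}
In this subsection $x$ is any fixed vector in $\R^n$. For a finite multiset $C$
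of real numbers, define $N(\emptyset)=1$ and
\begin{equation}\label{rec}
 N(C)=\sum_vN(C\setminus v)+1\Big\{\sum_vv\,N(C\setminus v)\ne0\Big\}.
\end{equation}
Here $v$ runs over the distinct values in $C$, and $C\setminus v$ has one copy
of $v$ removed. Write $N(x)$ for the value at the multiset of entries of $x$.

\begin{proposition}\label{prop:halmos}
Let $y=tx+\epsilon$, where $t\in\R$ is unknown and the entries of $\epsilon$
are i.i.d.\ from an unknown centered law with all moments finite. A continuous
function $\varphi(t)$ has a measurable unbiased estimator if and only if it is
a polynomial of degree less than $N(x)$.
\end{proposition}

For $x=(1,\dots,1)$ we get $N(x)=n+1$, which is Halmos's count. Call $x$
\emph{generic} if its entries are distinct and no nonempty subset of them sums
to zero. On subsets of size $k$, (\ref{rec}) then reads $N_k=kN_{k-1}+1$. Thus
$N_k=\sum_{j=0}^kk!/j!$ and $N(x)=N$.

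The proofs rest on a description of what the law of a row fails to reveal. Let
$\cA$ be the ring of polynomials $\Psi(s,\xi_1,\dots,\xi_n)$ that are symmetric
in $\xi$ and have no monomial in which some $\xi_k$ has exponent exactly one.
Set
\[
 \cI(x)=\{\Psi\in\cA:\ \Psi(\ip x\xi,\xi)=0\text{ for all }\xi\in\R^n\}.
\]
Let $\cA_d$ and $\cI_d(x)$ be the homogeneous parts of degree $d$.

\begin{lemma}\label{lem:dual}
The range of $T_x$ contains $t^d$ if and only if $\Psi(s,0)=0$ for every
$\Psi\in\cI_d(x)$. Its codimension in $\cM_d$ is
$\dim\cI_d(x)$.\footnote{Duality between the range and the null space of an
expectation operator is a standard tool for panel data; see Bonhomme (2012).}
\end{lemma}

\begin{proposition}\label{prop:alg}
\textup{(i)} For every $\Psi\in\cI(x)$, the polynomial $\Psi(s,0)$ is divisible
by $s^{N(x)}$.
\textup{(ii)} There is $K_x\in\cI_{N(x)}(x)$ with $K_x(s,0)=s^{N(x)}$.
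\textup{(iii)} If $x$ is generic, the least $d$ with $\cI_d(x)\neq\{0\}$ is $D$.
\end{proposition}

\section{Proofs of the theorems}\label{sec:proofs}
The argument has three parts.
\begin{enumerate}
\item[(1)] Section~\ref{sec:count} proves Proposition~\ref{prop:alg} by
removing, and then restoring, the variables $\xi_k$ one at a time.
\item[(2)] Section~\ref{sec:pos} deduces the guarantees for our estimators.
\item[(3)] Sections~\ref{sec:twin} and \ref{sec:neg} turn elements of $\cI(x)$
into pairs of models that produce the same data, which gives the negative
results.
\end{enumerate}
We quote two known results.

\begin{theo}[Davis-Kahan]
Let $a$ and $a'$ be leading unit eigenvectors of symmetric matrices $A$ and
$A'$, with $\ip a{a'}\ge0$. If the two largest eigenvalues of $A$ differ by
$\gamma>0$, then $|a-a'|\le2^{3/2}\|A-A'\|/\gamma$.
\end{theo}

See Yu, Wang \& Samworth (2015, Corollary 1).

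\begin{theo}[Jackson]
Every $1$-Lipschitz function on $[-B,B]$ is within $\pi B/(2k)$, in the uniform
norm, of a polynomial of degree less than $k$.
\end{theo}

See Cheney (1966, Chapter 4).

\subsection{Counting arrangements}\label{sec:count}
A \emph{word} of length $j$ is a tuple $w=(x_{i_1},\dots,x_{i_j})$ with
distinct indices $i_1,\dots,i_j$. Equal tuples count as one word, and
$x\setminus w$ is the multiset of unused entries. For $0\le j\le n$ put
\[
 \ell_w=s-\sum_{k=1}^jw_k\xi_k,\qquad
 Q_j=\prod_{w\text{ of length }j}\ell_w^{\,N(x\setminus w)} .
\]
Each $Q_j$ is homogeneous, monic in $s$ and symmetric in $\xi_1,\dots,\xi_j$.
Distinct words of one length give nonproportional linear forms. Hence
$Q_0=s^{N(x)}$, and by symmetry a polynomial $\Psi\in\cA$ lies in $\cI(x)$
exactly when $Q_n$ divides it.

\begin{lemma}\label{lem:step}
Let $1\le j\le n$ and $\Phi\in\R[s,\xi_1,\dots,\xi_{j-1}]$. The congruence
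$Q_jV\equiv\Phi\pmod{\xi_j^2}$ has a polynomial solution $V$ if and only if
$Q_{j-1}$ divides $\Phi$.
\end{lemma}

\begin{proof}
A word of length $j$ is a word $w$ of length $j-1$ followed by one of the
distinct values $v$ in $x\setminus w$. Its linear form is $\ell_w-v\xi_j$. Let
\[
 a_w=\sum_vN(x\setminus wv),\qquad c_w=\sum_vv\,N(x\setminus wv),\qquad
 R=\prod_w\ell_w^{a_w}.
\]
Expanding in $\xi_j$, and using (\ref{rec}), we obtain
\[
 Q_j\equiv R-\xi_jR\sum_w\frac{c_w}{\ell_w}\pmod{\xi_j^2},\qquad
 Q_{j-1}=R\prod_{c_w\ne0}\ell_w .
\]
Write $V\equiv V_0+\xi_jV_1$ with $V_0,V_1$ free of $\xi_j$. The congruence
says that $RV_0=\Phi$ and $V_1=V_0\sum_wc_w/\ell_w$. In lowest terms, the last
sum has denominator $\prod_{c_w\ne0}\ell_w$. So polynomials $V_0,V_1$ exist
exactly when $R$ divides $\Phi$ and this denominator divides $\Phi/R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
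(i) For $\Psi\in\cI(x)$, let $\Psi_j$ be its restriction to
$\xi_{j+1}=\dots=\xi_n=0$. No term is linear in $\xi_j$, so
$\Psi_j\equiv\Psi_{j-1}\pmod{\xi_j^2}$. Since $Q_n$ divides $\Psi_n$,
Lemma~\ref{lem:step} and downward induction give
\begin{equation}\label{div}
 Q_j\text{ divides }\Psi_j\qquad(0\le j\le n).
\end{equation}
The case $j=0$ is the claim.

(ii) Let $\cA^{(j)}$ be the analog of $\cA$ in the variables
$s,\xi_1,\dots,\xi_j$. We show that each multiple $\Phi\in\cA^{(j-1)}$ of
$Q_{j-1}$ is the restriction to $\xi_j=0$ of a multiple of $Q_j$ that lies in
$\cA^{(j)}$.

For $k\le j$, let $\Phi^k$ be $\Phi$ evaluated at $s$ and at the variables
$\xi_1,\dots,\xi_j$ other than $\xi_k$. By Lemma~\ref{lem:step} and symmetry,
there are polynomials $V^k$ with $Q_jV^k\equiv\Phi^k\pmod{\xi_k^2}$. Let
$k\ne l$. Modulo $(\xi_k^2,\xi_l^2)$, both $\Phi^k$ and $\Phi^l$ reduce to
$\Phi$ evaluated at $s$, the other $j-2$ variables and a zero. Being monic in
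$s$, the polynomial $Q_j$ is not a zero divisor modulo any ideal generated by
squares of the $\xi$'s. Therefore
$V^k\equiv V^l\pmod{(\xi_k^2,\xi_l^2)}$.

We may thus define a polynomial $V$ as follows. A monomial in which some
$\xi_k$ has exponent at most one receives its coefficient in $V^k$, and the
choice of $k$ does not matter. All other monomials receive zero. Then
\begin{equation}\label{glue}
 Q_jV\equiv\Phi^k\pmod{\xi_k^2}\qquad(1\le k\le j).
\end{equation}
As $Q_j$ is not a zero divisor, $V$ is the only solution of (\ref{glue}) with
no monomial divisible by $\xi_1^2\cdots\xi_j^2$. Permuting the $\xi$'s permutes
these congruences, so $V$ is symmetric. By (\ref{glue}), $Q_jV$ has no term
linear in any $\xi_k$ and restricts to $\Phi$, as required.

Starting from $Q_0$ and extending $n$ times gives an element of $\cI(x)$ equal
to $s^{N(x)}$ at $\xi=0$. Its homogeneous component of degree $N(x)$ serves as
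$K_x$.

(iii) Let $\Psi\in\cI_d(x)$ be nonzero, and let $j$ be least with
$\Psi_j\ne0$. If $j\ge1$, then $\xi_j^2$ divides $\Psi_j$, and by symmetry so
does $\xi_1^2\cdots\xi_j^2$. With (\ref{div}), this gives $d\ge2j+\deg Q_j$ in
all cases. For $n=2$ these bounds are $5,6,6$ for $j=0,1,2$, and $K_x$ has
degree $5$. For $n\ge3$ we have $\deg Q_n=n!$, while for $j<n$,
\[
 \deg Q_j=\frac{n!}{(n-j)!}\,N_{n-j}\ge2\,n!\ge n!+2n .
\]
So $d\ge n!+2n$, with equality for $\Psi=Q_n\xi_1^2\cdots\xi_n^2$.
\end{proof}

From now on $K_x$ is the polynomial as in (ii) with the smallest coefficient
norm, which makes it a Borel function of generic $x$.

\subsection{Convergence of the estimators}\label{sec:pos}
The scores are independent and have no atoms. By Fubini's theorem, $X$ almost
surely avoids the zero set of any given nonzero polynomial. So $X$ is generic,
and in each degree $T_X$ has the largest rank attained by any $T_{x'}$,
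$x'\in\R^n$. Both properties pass to $x=X/\chi_n$. For the rank this follows
from Lemma~\ref{lem:dual}, because rescaling $s$ maps $\cI_d(X)$ onto
$\cI_d(x)$. The rank is then constant near $x$, and $x'\mapsto T_{x'}^+$ is
smooth there.

By Proposition~\ref{prop:lln}, replacing $\hat x$ by $x$ in (\ref{u}) changes
the coefficients by amounts that vanish almost surely and are $O_P(p^{-1/2})$.
The averages of the monomials $Y_i^\alpha$ stay bounded. So the same is true of
the resulting changes in $\sum_iu_d(Y_i)/p$ and $\sum_iu_\alpha(Y_i)/p$, and we
may work with $x$.

For $d<N$, Proposition~\ref{prop:alg}(i) and Lemma~\ref{lem:dual} put $t^d$ in
the range of $T_x$. Hence $\E(u_d(Y_i)\,|\,X)=\theta_i^d$. Now
Proposition~\ref{prop:lln} gives the positive part of Theorem~\ref{thm:mom},
since $m(\theta^2)$ has a positive limit.

For the upper bound in Theorem~\ref{thm:hist} we match moments, as do Kong \&
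Valiant (2017). Consider the empirical laws of $p$ points from the grid of mesh
$2B/p$ in $[-B,B]$. Let $\hat G_p$ be one whose first $N-1$ moments are closest
to our estimates. Rounding $z$ to the grid changes its moments by $o(1)$. So
the first $N-1$ moments of $\hat G_p$ and $G_p$ differ by $o(1)$ almost surely.
Any joint subsequential limit is then a pair of laws on $[-B,B]$ that share
these moments. By Jackson's theorem and the dual formula for $W_1$, two such
laws are within $\pi B/N$. The distances are bounded, so the bound passes to
expectations.

Finally, let $|\alpha|\le r\le D-2$. The element $t\,T_xy^\alpha$ lies in
$\cM_{|\alpha|+1}$, and $T_x$ maps onto this space by
Proposition~\ref{prop:alg}(iii) and Lemma~\ref{lem:dual}. Hence $u_\alpha(Y_i)$
and $\theta_iY_i^\alpha$ have the same mean given $X$. The vector $\zeta$ with
entries $\sum_i(u_\alpha(Y_i)-\theta_iY_i^\alpha)/p$ therefore vanishes almost
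surely and is $O_P(p^{-1/2})$. For large $p$,
\[
 \MSE(\eta^{(r)}\,|\,\theta)-\MSE(\theta^{(r)}\,|\,\theta)
 =\MSE(\eta^{(r)}\,|\,\theta^{(r)})=\zeta^\top(P^\top P/p)^{-1}\zeta .
\]
The constant vector is a column of $P$, so $|\theta^{(r)}|^2/p\ge m(\theta)^2$
stays away from zero. Thus the angle between $\eta^{(r)}$ and $\theta^{(r)}$
also vanishes. This proves the positive part of Theorem~\ref{thm:js}.

\subsection{Models that produce the same data}\label{sec:twin}
We realize the elements of $\cA_d$ as perturbations of a mixture of i.i.d.\
noise laws.\footnote{Vandermeulen \& Scott (2019) use linear relations among
tensor powers in a similar way, to build indistinguishable mixtures from
grouped samples.} Let $f$ be the logistic density. Each derivative of $f$ is
bounded in absolute value by a multiple of $f$, and
$\int f^{(j)}=\int vf^{(j)}(v)\,dv=0$ for $j\ge2$. So in the span $\mathcal F$
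of $f$ and the $f^{(j)}$, $2\le j\le d$, every function near $f$ is a positive
multiple of a centered density. By polarization, the $n$th tensor powers of the
elements of a nonempty open subset of $\mathcal F$ span the symmetric tensors
in $\mathcal F^{\otimes n}$. We can therefore fix centered densities
$f_1=f,f_2,\dots,f_L\in\mathcal F$ whose $n$th tensor powers form a basis of
these tensors.

Let $q$ have compact support, with $q^{(d-1)}$ Lipschitz. By the definition of
$\cA$, each $\Psi\in\cA_d$ has an expansion
\begin{equation}\label{expand}
 \Psi(\partial_t,\partial_\epsilon)\Big[q(t)\prod_kf(\epsilon_k)\Big]
 =\sum_{l=1}^Lq_l^\Psi(t)\prod_kf_l(\epsilon_k).
\end{equation}
Here $q_l^\Psi$ is a combination of $q,\dots,q^{(d)}$ that depends linearly on
$\Psi$. Integrating over $\epsilon$ gives
\begin{equation}\label{marg}
 \sum_lq_l^\Psi=\Psi(1,0)\,q^{(d)} .
\end{equation}
The Fourier transform of (\ref{expand}) at $(s,\xi)$ is
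\begin{equation}\label{ft}
 (-\mathrm i)^d\,\Psi(s,\xi)\,\hat q(s)\prod_k\hat f(\xi_k).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:halmos}]
Sufficiency follows from Lemma~\ref{lem:dual} and
Proposition~\ref{prop:alg}(i). Conversely, let $u$ be unbiased for
$\varphi(t)$. Take $d=N(x)$, $\Psi=K_x$ and any smooth $q$ with compact
support. By (\ref{ft}) at $s=\ip x\xi$, the function
\[
 y\mapsto\sum_l\int q_l^\Psi(t)\prod_kf_l(y_k-tx_k)\,dt
\]
vanishes. Multiply it by $u(y)$ and integrate. Fubini's theorem applies, since
$f_l(v-a)$ is at most a constant times $e^{|a|}f(v)$. By (\ref{marg}), the
result is $\int\varphi\,q^{(d)}=0$. So the $d$th distributional derivative of
$\varphi$ is zero.
\end{proof}

This does not yet settle the theorems. The perturbation $K_X$ depends on the
scores, whereas a model has to be chosen before they are drawn. We hide this
dependence inside a random perturbation.

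Let $d\ge3$. Let $g$ be a compactly supported density with positive mean and
second moment one, bounded away from zero on the support of $q$. Fix positive
weights $\omega_1=1/2,\omega_2,\dots,\omega_L$ that sum to one, and a scale
$M>0$. Suppose the functions
\begin{equation}\label{prior}
 \omega_l\,g(t)+q_l^\Psi(t),\qquad 1\le l\le L,
\end{equation}
are nonnegative. By (\ref{marg}) they form a probability density for a pair
$(t,l)$. We \emph{draw a model from} $\Psi$ by sampling $(\beta_i,l_i)$
independently from this density, and taking $F_i$ to have density
$f_{l_i}(\cdot/M)/M$. The $\beta_i$ then have density $g+\Psi(1,0)q^{(d)}$,
whose first two moments are those of $g$. So Assumption~\ref{asm:model} holds
almost surely, and $m(\beta^2)\to1$.

\begin{lemma}\label{lem:twin}
Let $H\in\cA_d$ be homogeneous of degree $k_0$ in $\xi$, with
$|q_l^H|\le\omega_lg/2$ for all $l$. For generic $x$, let $J_x\in\cI_d(x)$ be
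Borel in $x$, and suppose every monomial of $J_x-H$ has degree greater than
$k_0$ in $\xi$. Given $\varepsilon>0$, there are a scale $M$ and jointly
defined scores $X$, random polynomials $\Psi^0,\Psi^1$, models and infinite
data arrays $Y^0,Y^1$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] For $\iota=0,1$, the polynomial $\Psi^\iota$ and model
$\iota$, which is drawn from it, are independent of $X$. The array $Y^\iota$ is
generated by that model with scores $X$.
\item[\textup{(b)}] $\Psi^0(1,0)=0$ and $\Psi^1(1,0)=H(1,0)$.
\item[\textup{(c)}] On an event $\Omega$ of probability at least
$1-\varepsilon$, we have $\Psi^1-\Psi^0=M^{k_0}J_X(s,\xi/M)$ and $Y^0=Y^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal B\subset\cA_d$ consist of the polynomials all of whose monomials
have degree greater than $k_0$ in $\xi$, and fix a basis of $\mathcal B$. Let
$U\in\mathcal B$ be independent of $X$, with independent coordinates uniform on
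$[-\rho,\rho)$. Take $\rho$ so small that $|q_l^U|\le\omega_lg/2$ always. The
polynomial
\[
 \Delta=M^{k_0}J_X(s,\xi/M)-H
\]
belongs to $\mathcal B$, and it tends to zero almost surely as
$M\uparrow\infty$. Let $U'$ be $U+\Delta$ with each coordinate reduced modulo
$2\rho$ into $[-\rho,\rho)$. Given $X$, the law of $U'$ is again uniform, so
$U'$ is independent of $X$. Choose $M$ so that $\Omega=\{U'=U+\Delta\}$ has
probability at least $1-\varepsilon$. Put $\Psi^0=U$ and $\Psi^1=H+U'$. Both
make (\ref{prior}) nonnegative, and (b) holds.

Condition on $(U,X)$ and suppose $\Omega$ occurs. A row is
$Y_i=\beta_iX+M\epsilon$. By (\ref{ft}), the characteristic functions of
$(\beta_i,Y_i)$ under $\Psi^1$ and $\Psi^0$ differ at $(\tau,\xi)$ by
\begin{equation}\label{cf}
 (-\mathrm i)^dM^{k_0}\,J_X(\tau+\ip X\xi,\xi)\,
 \hat q(\tau+\ip X\xi)\prod_k\hat f(M\xi_k).
\end{equation}
This vanishes at $\tau=0$, so the rows have the same law under both. On
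$\Omega$ we use a single i.i.d.\ sequence of rows for both arrays, and then
draw each $(\beta_i,l_i)$ from its conditional law given $Y_i$ under
$\Psi^\iota$. Off $\Omega$ we generate the two models and arrays separately.
This gives (a) and (c).
\end{proof}

\subsection{The negative results}\label{sec:neg}
An estimator that is consistent in every fixed model is consistent in each of
the two random models of Lemma~\ref{lem:twin}, by (a) and dominated
convergence. On $\Omega$ it takes the same value in both, even if it is given
$X$. So an estimable target cannot have different limits in the two models on
$\Omega$.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:mom}]
If $\varphi$ is not a polynomial of degree less than $N$, there is a smooth $q$
with compact support and $\int\varphi\,q^{(N)}\ne0$. To obtain $g$, give a
small weight to the uniform law on a symmetric interval containing that
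support. Give the remaining weight to the uniform law on $[0,a]$, with $a$
chosen to make the second moment one. Apply Lemma~\ref{lem:twin} with $d=N$,
$H=s^N$ and $J_x=K_x$, after multiplying $q$ by a small constant. Almost
surely, $\sum_i\varphi(z_i)/p$ tends to $\int\varphi g$ in model $0$ and to
$\int\varphi\,(g+q^{(N)})$ in model $1$. These limits differ.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:hist}]
Let $g=1/3$ on $[-1,2]$, which has mean $1/2$ and second moment one. We use the
classical extremal function of $L^1$ polynomial approximation. Define
\[
 \phi(\cos a)=\tfrac1{12}\operatorname{sign}\sin((N+1)a),\qquad 0<a<\pi,
\]
and $\phi=0$ outside $(-1,1)$. The Fourier series of this square wave contains
only frequencies that are multiples of $N+1$. So it is orthogonal on $(0,\pi)$
to $\sin ka$ for $1\le k\le N$. The functions $\sin ka/\sin a$ span the
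polynomials in $\cos a$ of degree less than $N$, and hence $\phi$ is orthogonal
to all polynomials of degree less than $N$. Its $N$-fold integral $q$ is
therefore supported in $[-1,1]$.

For $H=s^N$ we have $q_1^H=\phi$ and $q_l^H=0$ for $l>1$. As
$|\phi|\le\omega_1g/2$, Lemma~\ref{lem:twin} applies with $J_x=K_x$. Almost
surely both models have $\limsup_p\max_i|z_i|\le2$, and their histograms
converge to the laws with densities $g$ and $g+\phi$. The distance between
these laws is $\int|q^{(N-1)}|$. The function $q^{(N-1)}$ has slope $\pm1/12$
on each of $N+1$ intervals, whose lengths $b_j$ sum to $2$. Thus
\[
 \int|q^{(N-1)}|\ge\frac1{12}\sum_j\frac{b_j^2}4\ge\frac1{12(N+1)} .
\]
On $\Omega$ an estimator $\hat G_p$ is the same in both models. By the triangle
inequality, in at least one of them
\[
 \limsup_p\E\min\{W_1(\hat G_p,G_p),1\}\ge\frac{1-\varepsilon}{24(N+1)} .
\]
By the reverse Fatou lemma, the supremum over fixed models is at least as
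large. Now let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:js}]
Let $r\ge D-1$ and suppose that $\tilde\eta$ exists. Since
$P^\top\theta^{(r)}=P^\top\theta$ and $P^\top P/p$ is bounded, the statistic
$P^\top\tilde\eta/p$ is consistent for $P^\top\theta/p$. So
$\sum_i\theta_iY_i^\alpha/p$ is estimable whenever $|\alpha|=D-1$.

Apply Lemma~\ref{lem:twin} with $d=D$, with $g=1/3$ on $[-1,2]$, and with $q$ a
small multiple of a smooth density supported in $[-1,1]$. For $n=2$ take
$H=s^5$ and $J_x=K_x$. For $n\ge3$ take $H=s^{n!}\xi_1^2\cdots\xi_n^2$ and
$J_x=Q_n\xi_1^2\cdots\xi_n^2$. In both cases $\partial_sJ_X$ is a nonzero
element of $\cA_{D-1}$. By Proposition~\ref{prop:alg}(iii) it is not in
$\cI(X)$. Hence $(\partial_sJ_X)(\ip X\xi,\xi)$ is a nonzero homogeneous
polynomial of degree $D-1$.

The derivative of (\ref{cf}) in $\tau$ at zero is this polynomial times a
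smooth function that does not vanish at $\xi=0$. So one of its derivatives of
order $D-1$ is nonzero at $\xi=0$. This means that on $\Omega$, for some
$|\alpha|=D-1$, the mean of $\beta_iY_i^\alpha$ given $(U,X)$ differs between
the two models. By the strong law, so does the limit of
$\sum_i\theta_iY_i^\alpha/p$, a contradiction.
\end{proof}

\appendix
\section{Supporting proofs}\label{app}
It remains to verify three statements from Sections~\ref{sec:model} and
\ref{sec:main}.

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
Condition on $X$, which is nonzero almost surely. The variables
$u(\theta_i,Y_i)$ are independent with bounded variances. Kolmogorov's strong
law and Chebyshev's inequality give the first claim.

In particular, $Y^\top Y/p$ differs from $m(\theta^2)xx^\top+\delta_p^2I$ by a
term that vanishes almost surely and is $O_P(p^{-1/2})$. Here $\delta_p^2$ is
the average noise variance. The leading unit eigenvectors of these two matrices
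are $\hat x/\sqrt n$ and $x/\sqrt n$, and the second has the eigengap
$n\,m(\theta^2)$. The Davis-Kahan theorem proves the claim for $\hat x$ up to
sign. Now $\eta=Y\hat x/n$, and the average row of $Y$ tends to $\chi_n\mu x$.
So $m(\eta)\ge0$ forces the correct sign for all large $p$.

For the last claim, it suffices to bound $\E(u(Y_i)^2\,|\,X)$ above and below,
uniformly in $i$ and in polynomials $u$ of degree at most $r$ with unit
coefficient norm. The upper bound follows from the moment assumption. The
conditional laws of the $Y_i$ are tight and have uniformly bounded densities.
If the lower bound failed, a subsequence would give a nonzero polynomial that
vanishes almost surely under a law with a bounded density. This is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
To a linear functional $\Lambda$ on $\cM_d$ attach the polynomial
\[
 \Psi_\Lambda(s,\xi)=\sum_{a+j_1+\dots+j_n=d}
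 \Lambda(t^a\kappa_{j_1}\cdots\kappa_{j_n})\,
 \frac{s^a\xi_1^{j_1}\cdots\xi_n^{j_n}}{a!\,j_1!\cdots j_n!}.
\]
Since $\kappa_1=0$, this is a linear bijection from the dual of $\cM_d$ onto
$\cA_d$. It satisfies $\Psi_\Lambda(s,0)=\Lambda(t^d)s^d/d!$. Expanding
$\ip\xi y^d=(t\ip x\xi+\sum_k\xi_k\epsilon_k)^d$ gives
\[
 \sum_{|\alpha|=d}\Lambda(T_xy^\alpha)\frac{\xi^\alpha}{\alpha!}
 =\Psi_\Lambda(\ip x\xi,\xi).
\]
So $\Lambda$ annihilates the range of $T_x$ exactly when
$\Psi_\Lambda\in\cI_d(x)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:js}]
The empirical covariance matrix of the rows tends to
$\chi_n^2\sigma^2xx^\top+\delta^2I$, and their covariance with the $\theta_i$
tends to $\chi_n^2\sigma^2x$. The slope vector of $\theta^{(1)}$ thus tends to
$c_\infty x/n$, where
$c_\infty=n\chi_n^2\sigma^2/(n\chi_n^2\sigma^2+\delta^2)$. The numerator and
denominator in (\ref{c}) tend to $\delta^2/n$ and
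$\chi_n^2\sigma^2+\delta^2/n$. So the slope vector $c\hat x/n$ of $\JS$ has the
same limit. The means of both vectors tend to $\chi_n\mu$, which proves the
first claim.

In the normal example, take a unit vector $x'\perp x$. The vector with entries
$(\ip x{Y_i}/n-\chi_n\mu)\ip{x'}{Y_i}^2$ has bounded mean square. Like $\JS$,
it lies in the column space of $P$ for $r=3$. Its inner product with
$\theta-\JS$, divided by $p$, tends to
\[
 (1-c_\infty)\chi_n^2\sigma^2\,\E v-c_\infty\E v^2/n
 =-c_\infty\operatorname{Var}(v)/n\ne0 .
\]
So $\theta^{(3)}$ improves on the $\MSE$ of $\JS$ by a margin that does not
vanish. The same holds for the angle, because
$\SPH(\theta^{(r)}\,|\,\theta)=\MSE(\theta^{(r)}\,|\,\theta)/m(\theta^2)$.
\end{proof}

\section*{References}\mbox{}
\begin{list}{}{\leftmargin0.3in\itemindent-0.3in\itemsep0pt}\small
\item Arellano, M. \& Bonhomme, S. (2012), Identifying distributional
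characteristics in random coefficients panel data models, \emph{Review of
Economic Studies} 79, 987--1020.
\item Bernstein, A., Goldberg, L. R., Gunther, N., Kercheval, A. N., Lan, T.,
Lin, Y. \& Yao, D. (2026), Principal component error in high-dimensional factor
models, arXiv:2609.20550.
\item Bonhomme, S. (2012), Functional differencing, \emph{Econometrica} 80,
1337--1385.
\item Botosaru, I. \& Powell, J. L. (2026), Moments of random coefficients in
short panels, arXiv:2608.31085.
\item Cheney, E. W. (1966), \emph{Introduction to Approximation Theory},
McGraw-Hill.
\item Connor, G. \& Korajczyk, R. A. (1986), Performance measurement with the
arbitrage pricing theory, \emph{Journal of Financial Economics} 15, 373--394.
\item Goldberg, L. R. \& Kercheval, A. N. (2023), James-Stein for the leading
eigenvector, \emph{Proceedings of the National Academy of Sciences} 120.
\item Goldberg, L. R., Papanicolaou, A. \& Shkolnik, A. (2022), The dispersion
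bias, \emph{SIAM Journal on Financial Mathematics} 13; arXiv:1711.05360.
\item Gurdogan, H. \& Kercheval, A. (2022), Multiple anchor point shrinkage for
the sample covariance matrix, \emph{SIAM Journal on Financial Mathematics} 13.
\item Gurdogan, H. \& Shkolnik, A. (2026), Recovery limits for eigenvector
alignment in HDLSS spiked covariance models, arXiv:2609.23081.
\item Halmos, P. R. (1946), The theory of unbiased estimation, \emph{Annals of
Mathematical Statistics} 17, 34--43.
\item Ignatiadis, N., Saha, S., Sun, D. L. \& Muralidharan, O. (2023),
Empirical Bayes mean estimation with nonparametric errors via order statistic
regression on replicated data, \emph{Journal of the American Statistical
Association} 118; arXiv:1911.05970.
\item James, W. \& Stein, C. (1961), Estimation with quadratic loss,
\emph{Proceedings of the Fourth Berkeley Symposium} 1, 361--379.
\item Kong, W. \& Valiant, G. (2017), Spectrum estimation from samples,
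\emph{Annals of Statistics} 45, 2218--2247.
\item Kotlarski, I. (1967), On characterizing the gamma and the normal
distribution, \emph{Pacific Journal of Mathematics} 20, 69--76.
\item Seong, G., Hong, S. \& Jung, S. (2026), Augmented James-Stein estimation
for leading eigenvectors and eigenspaces in high dimensions, arXiv:2609.34315.
\item Shkolnik, A. (2021), James-Stein estimation of the first principal
component, arXiv:2109.01975.
\item Stigler, S. M. (1990), A Galtonian perspective on shrinkage estimators,
\emph{Statistical Science} 5, 147--155.
\item Tian, K., Kong, W. \& Valiant, G. (2017), Learning populations of
parameters, \emph{Advances in Neural Information Processing Systems} 30.
\item Vandermeulen, R. A. \& Scott, C. D. (2019), An operator theoretic
approach to nonparametric mixture models, \emph{Annals of Statistics} 47,
2704--2733.
\item Yu, Y., Wang, T. \& Samworth, R. J. (2015), A useful variant of the
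Davis-Kahan theorem for statisticians, \emph{Biometrika} 102, 315--323.
\item Zhong, X., Su, C. \& Fan, Z. (2022), Empirical Bayes PCA in high
dimensions, \emph{Journal of the Royal Statistical Society B} 84, 853--878.
\end{list}

\end{document}
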